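\documentclass[12pt]{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\score}{\mathrm{sc}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\naturals}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calE}{\mathcal{E}}

\title{The Optimal Representation Guarantee of Strategyproof\\ Approval-Based Multiwinner Rules Is $\Theta(1/k)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Multiwinner Approval Voting (AV) is strategyproof, but its committee of size $k$ may represent only a $1/k$ fraction of the voters who could be represented. The standard rules that do better are manipulable. We show that, up to a constant factor, this loss is unavoidable. Suppose that voters maximize the expected number of approved committee members and that the numbers of voters and candidates are unrestricted. Then every strategyproof rule, deterministic or randomized, has representation guarantee $O(1/k)$. No further axiom is assumed. More generally, for every concave Thiele objective, AV is optimal among strategyproof rules up to a large absolute constant. Additional seats do not help: whatever the committee size, a strategyproof rule sometimes leaves almost all voters unrepresented although a bounded number of candidates would represent everyone.
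\end{abstract}

\section{Introduction}

In an approval-based multiwinner election, each voter names the candidates she finds acceptable, and a rule selects a committee of $k$ candidates. One may want the committee to collect many approvals in total, or to give as many voters as possible a member they approve. \citet{LS20} turned these two goals into worst-case approximation ratios, the \emph{utilitarian guarantee} and the \emph{representation guarantee} of a rule. Multiwinner Approval Voting (AV) has guarantees $1$ and $1/k$, and the Chamberlin--Courant rule (CC) has guarantees $1/k$ and $1$. Good compromises exist. Proportional Approval Voting (PAV) achieves $\Theta(1/\sqrt{k})$ and at least $1/2$, and dividing the seats between AV and CC makes both guarantees constant.

These guarantees refer to the submitted ballots, so they describe the voters' welfare only if the voters are sincere. AV gives them no reason to be insincere. The standard rules with good representation do: a voter can withhold her approval from a candidate who wins anyway, and so appear to be poorly represented.

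\citet{Pet18} showed that strategyproofness conflicts with exact proportionality. His theorem finds one group of $n/k$ voters, out of $n$, who miss a seat. It leaves open whether some strategyproof rule, perhaps a randomized one, always represents half as many voters as the best committee. Such a rule would be an attractive compromise. We prove that it does not exist, and that no strategyproof rule improves on the representation guarantee of AV by more than a constant factor.

\subsection{Methodology}

We keep the model of \citet{LS20}. The utility of a voter is the number of committee members she approves, and a guarantee is an infimum over all profiles, with any number of voters and candidates. A rule is strategyproof if no voter can increase her expected utility by misreporting; this notion is also known as cardinality-strategyproofness.

Lackner and Skowron analyze one rule at a time. We bound the guarantees of all strategyproof rules at once, without assuming anonymity, neutrality, efficiency, or consistency. Since no useful description of this class is known, we argue from its definition. Voters with a common approval set do at least as well by reporting it as by any joint misreport. If they can make the profile symmetric, they can predict its outcome, after the rule has been averaged over relabelings. Our proofs chain many such comparisons.

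\subsection{Contribution}

Our results, all in the model just described, are as follows (see Table~\ref{tab:summary}).

\begin{itemize}
\item Every strategyproof rule has representation guarantee $O(1/k)$ (Theorem~\ref{thm:main}). AV attains $1/k$ and has utilitarian guarantee $1$. Up to a constant factor, there is thus no tradeoff between the two criteria among strategyproof rules.

\item The same holds for every objective between AV and CC. For a concave Thiele function $f$ with $f(1)=1$, the best guarantee of a strategyproof rule is $\Theta(f(k)/k)$, with constants independent of $f$, and AV attains this order.

\item The loss is not caused by a shortage of seats. For all $K$ and $k$, every strategyproof rule has a profile in which $K+1$ candidates represent everybody, while its $k$ winners represent an expected $O(1/K)$ fraction of the voters (Theorem~\ref{thm:seats}). Here $k$ may be arbitrarily large compared with~$K$.

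\item The argument also applies to approval-based budget division. There, no strategyproof rule guarantees a positive constant fraction of the optimal Nash welfare (Corollary~\ref{cor:nash}).
\end{itemize}

These results are asymptotic. The constant in our upper bounds is $10^8$, and the profiles we construct are very large.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
objective & guarantee of AV & guarantee of any strategyproof rule\\
\midrule
utilitarian & $1$ & $\le 1$\\
PAV-score & $\Theta(\log k/k)$ & $O(\log k/k)$\\
representation & $1/k$ & $O(1/k)$\\
concave Thiele function $f$ & $\ge f(k)/k$ & $\le 10^8 f(k)/k$\\
\bottomrule
\end{tabular}
\caption{Worst-case guarantees for committees of size $k$. The last column covers randomized rules. The value $1/k$ for AV is due to \citet{LS20}.}
\label{tab:summary}
\end{table}

\subsection{Related Work}

\citet{EFI22} and \citet{BP24} determined which utilitarian and representation guarantees are compatible with proportionality. Even demanding proportionality axioms allow a representation guarantee of $3/4$. We ask the corresponding question for strategyproofness.

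The closest earlier result is the theorem of \citet{Pet18}. It shows that weak forms of proportionality, efficiency, and strategyproofness are incompatible for deterministic rules when $k\ge3$. Related impossibilities were proved by \citet{Dud14}, by \citet{KVV20} for rules with ties, and by \citet{DDE23} for party-approval elections. \citet{LS18} studied the manipulability of common rules. Peters uses a weaker notion of strategyproofness than we do, and his theorem applies to small elections, so our results do not subsume it. On the other hand, these impossibilities concern exact axioms. To our knowledge, no published result excludes a strategyproof rule with a constant representation guarantee.

Strategyproof lotteries for approval ballots were studied by \citet{BMS05} and \citet{ABM19}. \citet{BBPS21} showed that they cannot be both efficient and minimally fair. \citet{ALV26} showed that every rule satisfying average fair share has incentive ratio at least $2$.

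Our question belongs to approximate mechanism design without money \citep{PT13}. For approval-based committees, this approach has been applied to the minimax objective. That objective admits strategyproof constant-factor approximations \citep{CKM10}, but no strongly group-strategyproof ones \citep{CLMP24}.

We use four known ideas. The first is averaging a rule over relabelings (see, e.g., \citealp{FM14}). The second is deviating to a profile whose symmetries constrain the outcome \citep{BMS05}. The third is that identical voters cannot gain by a joint deviation \citep{Pet18,DDE23}. The fourth is free riding on the votes of others \citep{Hyl92,Pet18}. The main new step is Lemma~\ref{lem:sharing}. It uses randomly concealed free riding to show that a bloc of voters can overrule any number of groups at a constant multiple of the cost of overruling one.

\subsection{Structure of the Paper}

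Section~\ref{sec:prelim} contains the definitions. Section~\ref{sec:guarantees} states the guarantees and derives them from one theorem about lotteries, which Section~\ref{sec:bloc} proves. Section~\ref{sec:concl} lists open problems. The proofs of two lemmas are in the appendix.

\section{Basic Definitions and Strategyproof Rules}\label{sec:prelim}

We write $\naturals=\{1,2,\dots\}$ and $[t]=\{1,\dots,t\}$. An election has a set $N$ of $n$ voters and a set $C$ of $m$ candidates. A \emph{profile} $A$ assigns a ballot $A(i)\subseteq C$ to each voter $i$. Every subset of $C$ is an admissible ballot.

A \emph{(randomized) multiwinner rule} $\calR$ takes a profile $A$, on any finite sets $N$ and $C$, and a number $k\le m$. It returns a probability distribution $\calR(A,k)$ over committees, that is, over $k$-element subsets of $C$. Deterministic rules are a special case. A rule with ties is considered together with its tie-breaking method.

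\begin{definition}
A rule $\calR$ is \emph{strategyproof} if
\[
\E_{W\sim\calR(A,k)}|W\cap A(i)|\ \ge\ \E_{W\sim\calR(A',k)}|W\cap A(i)|
\]
whenever the profiles $A$ and $A'$ differ only in the ballot of voter $i$.
\end{definition}

AV selects the $k$ candidates with the most approvals. With ties broken by a fixed order of the candidates, it is strategyproof (see, e.g., \citealp{Pet18}).

A \emph{concave Thiele function} is a nondecreasing concave function $f$ on the nonnegative integers with $f(0)=0$ and $f(1)=1$. It defines the score $\score_f(A,W)=\sum_{i\in N}f(|W\cap A(i)|)$. The choice $f(t)=t$ gives the AV-score $\score_\av$, and $f(t)=1+\frac12+\dots+\frac1t$ gives the PAV-score. The choice $f(t)=\min(t,1)$ gives the CC-score, which counts the \emph{represented} voters.

\begin{definition}
The \emph{$f$-guarantee} of a rule $\calR$ for committee size $k$ is
\[
\inf_A\ \frac{\E_{W\sim\calR(A,k)}\,\score_f(A,W)}{\max_{|W|=k}\score_f(A,W)},
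\]
where $A$ ranges over all profiles with at least $k$ candidates and at least one approval. For $f(t)=\min(t,1)$ it is called the \emph{representation guarantee}.
\end{definition}

It is convenient to remove $k$ from the picture. A \emph{lottery rule} $p$ assigns to each profile $A$ a probability distribution $p_A$ on $C$. It is \emph{strategyproof} if $p_A(A(i))\ge p_{A'}(A(i))$ whenever $A$ and $A'$ differ only in the ballot of $i$. A strategyproof multiwinner rule yields the strategyproof lottery rule
\begin{equation}\label{eq:shares}
p_A(c)=\tfrac1k\Pr\nolimits_{W\sim\calR(A,k)}[c\in W].
\end{equation}
Let $\pi$ be a pair of permutations, one of $N$ and one of $C$. We write $\pi A$ for the profile in which voter $\pi(i)$ reports $\pi(A(i))$. A lottery rule is \emph{symmetric} if $p_{\pi A}(\pi(c))=p_A(c)$ for all $\pi$, $A$, and $c$.

A voter \emph{opposes} a set $X\subseteq C$ if her ballot is exactly $C\setminus X$. A set of voters opposes $X$ if each of its members does. We use strategyproofness only through the following observation.

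\begin{lemma}\label{lem:bloc}
Let $p$ be a strategyproof lottery rule, and let a set $B$ of voters oppose $X$ in the profile $A$. If $A'$ agrees with $A$ outside $B$, then $p_A(X)\le p_{A'}(X)$.
\end{lemma}

\begin{proof}
Start from $A'$ and change the ballots of the voters in $B$ to $C\setminus X$, one at a time. By strategyproofness for a voter with approval set $C\setminus X$, no change decreases the probability of $C\setminus X$.
\end{proof}

We also use two inequalities of \citet{Hoe63}. First, if $\zeta$ is a random variable with values in $[-1,1]$, then $\E e^{\theta\zeta}\le e^{\theta\E\zeta+\theta^2/2}$ for all real $\theta$. Second, the number of ones among $M$ independent uniform bits lies outside $[M/3,2M/3]$ with probability at most $2e^{-M/18}$.

\section{Worst-Case Guarantees of Strategyproof Rules}\label{sec:guarantees}

We begin with the baseline set by AV. For the CC-score it was proved by \citet{LS20}.

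\begin{proposition}\label{prop:av}
For every concave Thiele function $f$, the $f$-guarantee of AV is at least $f(k)/k$.
\end{proposition}

\begin{proof}
By concavity, $tf(k)/k\le f(t)\le t$ for all integers $0\le t\le k$. Let $W_\av$ be the committee chosen by AV. For every committee $W$,
\[
\score_f(A,W_\av)\ge\tfrac{f(k)}{k}\,\score_\av(A,W_\av)\ge\tfrac{f(k)}{k}\,\score_\av(A,W)\ge\tfrac{f(k)}{k}\,\score_f(A,W).\qedhere
\]
\end{proof}

Our main result is that this baseline is optimal up to a constant factor.

\begin{theorem}\label{thm:main}
For every $k$, the representation guarantee of every strategyproof multiwinner rule is at most $10^8/k$. More generally, its $f$-guarantee is at most $10^8f(k)/k$ for every concave Thiele function $f$.
\end{theorem}

One might hope to repair a poor guarantee by enlarging the committee. The next theorem rules this out.

\begin{theorem}\label{thm:seats}
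Let $\calR$ be a strategyproof multiwinner rule and let $K,k\in\naturals$. There is a profile $A$ with at least $k$ candidates in which some set of at most $K+1$ candidates represents all $n$ voters, while $\calR(A,k)$ represents at most $10^8n/K$ voters in expectation.
\end{theorem}

Both theorems follow from one statement about lottery rules. Its point is that the size of the bloc, relative to one group, depends on neither $K$ nor $\varepsilon$.

\begin{theorem}\label{thm:lottery}
Let $H=8\cdot10^7$. For all $K\in\naturals$ and $\varepsilon\in(0,1]$ there are $s\in\naturals$, a set $N$ of $(K+H)s$ voters, and a set $C$ of at least $1/\varepsilon$ candidates with the following property. For every strategyproof lottery rule $p$ on $N$ and $C$ there is a profile $A$ such that:
\begin{enumerate}
\item[(a)] $N$ is partitioned into groups $N_1,\dots,N_K$ of $s$ voters each and a bloc $B$ of $Hs$ voters, and each of these $K+1$ sets has a commonly approved candidate;
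\item[(b)] $\sum_{i\in N\setminus B}p_A(A(i))\le\varepsilon s$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:seats}]
Apply Theorem~\ref{thm:lottery} with $\varepsilon=1/k$. There are at least $k$ candidates, so we may use the lottery rule~\eqref{eq:shares}. By~(b), the expected total utility of the voters outside $B$ is at most $k\varepsilon s=s$. As $f(t)\le t$, these voters contribute at most $s$ to the expected $f$-score. Hence
\[
\E\,\score_f(A,W)\le Hsf(k)+s\le10^8sf(k).
\]
For $K=k$, a committee containing a common candidate of each group has score at least $ks$. This proves Theorem~\ref{thm:main}. For Theorem~\ref{thm:seats}, take $f(t)=\min(t,1)$ and use $n\ge Ks$ and~(a).
\end{proof}

A lottery rule can also be read as dividing a budget among the candidates. A standard objective in that setting is the \emph{Nash welfare}, the geometric mean of the utilities $p_A(A(i))$.

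\begin{corollary}\label{cor:nash}
Let $p$ be a strategyproof lottery rule defined for all finite sets of voters and candidates, and let $\delta\in(0,1)$. There is a profile in which some lottery gives every voter utility at least $1/2$, while $p$ achieves Nash welfare at most $\delta$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lottery} with $K=1$ and $\varepsilon=\delta^{H+1}$. An even mixture of the two common candidates gives everyone utility at least $1/2$. Under $p$, the geometric mean of the utilities in $N_1$ is at most their arithmetic mean, which is at most $\varepsilon$. All other utilities are at most $1$, so the Nash welfare is at most $\varepsilon^{1/(H+1)}=\delta$.
\end{proof}

\section{Can a Small Bloc Overrule Everyone Else?}\label{sec:bloc}

Under AV, a bloc that is slightly larger than each of $K$ disjoint groups can win every seat, however large $K$ is. Theorem~\ref{thm:lottery} says that every strategyproof rule has a similar weakness. In our profile, each group has a common candidate and also many candidates that few of its members approve. The bloc approves only candidates of the second kind. We must show that the rule follows the bloc in all groups simultaneously.

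We first formalize what it means for a bloc to prevail against one group. The definition has to survive when the group is placed inside a larger election.

\begin{definition}
A \emph{gadget} $G$ consists of a finite nonempty set $V$ of voters, a finite set $\Omega$ of candidates, approval sets $\Omega_v\subseteq\Omega$ for $v\in V$ with a common element $\omega^*$, and a \emph{target} $Z\subseteq\Omega$. It is \emph{$\alpha$-sparse} if each candidate in $\Omega\setminus Z$ is approved by at most $\alpha|V|$ voters.

A \emph{copy} of $G$ in a profile consists of a set of voters identified with $V$ and a family of pairwise disjoint sets of candidates, called \emph{sheets}. Each sheet is identified with $\Omega$, and on each sheet every $v\in V$ approves exactly $\Omega_v$. Outside the sheets, the ballots of these voters are arbitrary. For $Y\subseteq\Omega$, let $\widehat Y$ be the union of the images of $Y$ in all sheets. We call $\widehat Z$ the target of the copy. A ballot, or a voter who reports it, is \emph{passive} for the copy if each sheet is either contained in the ballot or disjoint from it.
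\end{definition}

An intersection of passive ballots is passive, and so is the ballot $C$.

\begin{definition}
Let $h\in\naturals$ and $\eta>0$. A gadget $G$ is \emph{$(h,\eta)$-blockable} if the following holds for all finite $N$ and $C$, all symmetric strategyproof lottery rules $p$, all profiles $A$, and all copies of $G$ in $A$. If a set $B\subseteq N\setminus V$ of at least $h|V|$ voters opposes $\widehat Z$, and all voters outside $V\cup B$ are passive, then $p_A(\widehat Z)\le\eta$.
\end{definition}

Our first gadget lets the bloc imitate the group. For $R,M,L\in\naturals$, the \emph{mirror gadget} $G(R,M,L)$ has as candidates all binary matrices $y$ with $R$ rows and $M$ columns. For each \emph{type} $(a_1,\dots,a_R)\in[M]^R$ it has $L$ voters, who approve $y$ if and only if $y_{r,a_r}=1$ for all $r\in[R]$. Everyone approves the all-ones matrix. Let $Z_r$ be the set of matrices in which the number of ones in row $r$ lies outside $[M/3,2M/3]$. The target is $Z=Z_1\cup\dots\cup Z_R$.

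\begin{lemma}\label{lem:mirror}
The gadget $G(R,M,L)$ is $(2/3)^R$-sparse and $(R,2Re^{-M/18})$-blockable. For each candidate outside its target, the number of approvals is $L$ times a positive integer that does not depend on $L$.
\end{lemma}

\begin{proof}
The number of voters who approve a matrix is $L$ times the product of its row sums, and $|V|=LM^R$. This gives sparseness and the last claim.

Let $p$, $A$, and $B$ be as in the definition of blockability. Choose disjoint sets $B_1,\dots,B_R\subseteq B$ of $|V|$ voters each. Obtain $A'$ from $A$ by letting each $B_r$ oppose $\widehat Z_r$ and the rest of $B$ approve everything. By Lemma~\ref{lem:bloc},
\[
p_A(\widehat Z)\le p_{A'}(\widehat Z)\le\sum_{r=1}^Rp_{A'}(\widehat Z_r).
\]
Fix $r$, and match each $v\in V$ with a different voter $\bar v\in B_r$. Obtain $A''$ from $A'$ by changing the ballots of $B_r$ as follows. Outside the sheets, $\bar v$ approves the same candidates as $v$. On each sheet, if $v$ has type $(a_1,\dots,a_R)$, then $\bar v$ approves the matrices with $y_{r,a_r}=0$ and $y_{r',a_{r'}}=1$ for all $r'\ne r$. By Lemma~\ref{lem:bloc}, $p_{A'}(\widehat Z_r)\le p_{A''}(\widehat Z_r)$.

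For $a\in[M]$, consider the permutation of $C$ that flips the entry $(r,a)$ on every sheet and fixes all candidates outside the sheets. It exchanges the ballots of $v$ and $\bar v$ if the type of $v$ has $a_r=a$, and it fixes both ballots otherwise. It also fixes all remaining ballots, since each of them is passive or opposes some $\widehat Z_{r'}$ with $r'\neq r$. As $p$ is symmetric, $p_{A''}$ is invariant under this permutation.

Hence two candidates on the same sheet that differ only in row $r$ have the same probability under $p_{A''}$. Hoeffding's inequality gives $p_{A''}(\widehat Z_r)\le2e^{-M/18}$. Summing over $r$ completes the proof.
\end{proof}

Lemma~\ref{lem:mirror} is far from Theorem~\ref{thm:lottery}. To imitate $K$ groups, the bloc would need $KR$ times as many voters as one group, and representing the bloc alone would then be nearly optimal. The next two lemmas remove the factors $K$ and $R$.

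\begin{lemma}\label{lem:sharing}
Let $K,w\in\naturals$ with $w\ge360\ln K$, and put $T=1440w$ and $d=w2^T$. Let $G$ be an $(h,4^{-T})$-blockable gadget with voter set $V$. Consider a profile $A$, a set $B$ of voters, and a family $\calE$ of copies of $G$ in $A$, partitioned into classes $\calE_1,\dots,\calE_K$ of at most $d$ copies each. Let the copy $e$ have voter set $V_e\subseteq N\setminus B$ and target $Z_e$. Assume that
\begin{enumerate}
\item[(i)] targets of copies from different classes are disjoint;
\item[(ii)] for distinct $e,e'\in\calE$, the ballot $C\setminus Z_{e'}$ is passive for $e$;
\item[(iii)] for each $e\in\calE$, all voters outside $V_e\cup B$ are passive for $e$.
\end{enumerate}
If $|B|\ge10^6dh|V|$ and $B$ opposes $\bigcup_{e\in\calE}Z_e$, then every symmetric strategyproof lottery rule $p$ satisfies $p_A(\bigcup_{e\in\calE}Z_e)\le2^{-w}$.
\end{lemma}

Blocking every copy separately would take up to $Kdh|V|$ voters, so the lemma replaces $K$ by a constant. In the proof, the bloc splits in half repeatedly and divides its targets between the halves. Occasionally, at random, a batch of targets is given to both halves. Either half can then drop this batch and rely on the other. The rule cannot punish this effectively, because a dropped batch looks like the many batches that belonged to the other half from the start. As a result, the number of targets per voter drifts downward, until the remaining targets can be blocked separately.

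Families satisfying (i)--(iii) arise from products. The \emph{power} $G^r$ of a gadget $G$ has candidate set $\Omega^r$, and its voters form $r$ disjoint duplicates $V_1,\dots,V_r$ of $V$. The duplicate of $v$ in $V_\ell$ approves the tuples whose $\ell$-th entry lies in $\Omega_v$. The power contains $r$ \emph{coordinate copies} of $G$. The $\ell$-th of them has voter set $V_\ell$, and its sheets are obtained by fixing all entries except the $\ell$-th. We will use three immediate facts.
\begin{enumerate}
\item[(P1)] A ballot whose restriction to $\Omega^r$ does not depend on the $\ell$-th entry is passive for the $\ell$-th coordinate copy. This covers the voters in $V_{\ell'}$ and the ballot that opposes the $\ell'$-th target, for every $\ell'\ne\ell$.
\item[(P2)] All $r|V|$ voters approve the tuple $(\omega^*,\dots,\omega^*)$.
\item[(P3)] If $G$ is $\alpha$-sparse, then at most $\alpha r|V|$ of these voters approve any given tuple outside the $r$ targets.
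\end{enumerate}

\begin{lemma}\label{lem:constant}
For all $\alpha,\eta>0$ there is an $\alpha$-sparse $(80,\eta)$-blockable gadget.
\end{lemma}

The proof starts from a mirror gadget with $40$ rows. Each candidate outside its target has a small set of supporters, which we treat recursively as a new group. There are very many such groups, but by Lemma~\ref{lem:sharing} only their size matters. The costs of successive levels therefore form a geometric series.

Lemmas~\ref{lem:sharing} and~\ref{lem:constant} are proved in Appendix~\ref{app:proofs}. We now combine them.

\begin{proof}[Proof of Theorem~\ref{thm:lottery}]
Choose $w\in\naturals$ with $w\ge360\ln K$ and $2^{-w}\le\varepsilon/2$. Define $T$ and $d$ as in Lemma~\ref{lem:sharing}. By Lemma~\ref{lem:constant}, there is an $(\varepsilon/2)$-sparse $(80,4^{-T})$-blockable gadget $G$. Let $V$ be its voter set, and put $s=d|V|$.

Build a profile $A$ from $K$ instances of $G^d$ with disjoint voters and disjoint candidates. The voters of the $j$-th instance form the group $N_j$ and approve no candidate of another instance. By (P2), each group has a common candidate. Let $\calE_j$ consist of the $d$ coordinate copies of the $j$-th instance, and let $X$ be the union of all $Kd$ targets. Add a bloc $B$ of $10^6\cdot80\,d|V|=Hs$ voters who oppose $X$.

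First let $p$ be symmetric and strategyproof. Condition~(i) of Lemma~\ref{lem:sharing} holds because the instances are disjoint, and (ii) and (iii) follow from (P1). Thus $p_A(X)\le\varepsilon/2$. A candidate in $X$ has at most $s$ approvals from $N\setminus B$. By (P3), any other candidate has at most $\varepsilon s/2$ such approvals. Therefore
\begin{equation}\label{eq:final}
\sum_{i\in N\setminus B}p_A(A(i))\le s\,p_A(X)+\varepsilon s/2\le\varepsilon s.
\end{equation}
These bounds apply in particular to the rule that always returns the uniform distribution. From $p_A(X)<1$ we get $X\ne C$, so the bloc has a common candidate and (a) holds. The left-hand side of~\eqref{eq:final} is at least $s/m$ for this rule, so $m\ge1/\varepsilon$.

Now let $p$ be an arbitrary strategyproof lottery rule. For every profile $A'$, put $\bar p_{A'}(c)=\E_\pi\,p_{\pi A'}(\pi(c))$, where $\pi$ is a uniformly random pair of permutations. The rule $\bar p$ is symmetric. It is strategyproof, being an average of strategyproof rules. By~\eqref{eq:final} for $\bar p$, some $\pi$ satisfies $\sum_{i\in N\setminus B}p_{\pi A}(\pi(A(i)))\le\varepsilon s$. The profile $\pi A$ has properties (a) and (b).
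\end{proof}

The recursion in Lemma~\ref{lem:constant} produces extremely large profiles. It can be omitted at the cost of a logarithmic factor.

\begin{proposition}\label{prop:size}
For every strategyproof multiwinner rule and every $k\ge3$, there is a profile with $k^{O(\log\log k)}$ voters and $2^{k^{O(1)}}$ candidates in which the expected CC-score of the rule is an $O(\log k/k)$ fraction of the optimum.
\end{proposition}

\begin{proof}
Repeat the preceding proof with $K=k$, $\varepsilon=1/k$, and $w=\lceil360\ln k\rceil$. Then $T=O(\log k)$ and $d=k^{O(1)}$. Use the gadget $G(R,M,1)$ with $R=\lceil\log_{3/2}(2k)\rceil$ and $M=\lceil18\ln(2R\cdot4^T)\rceil=O(\log k)$. By Lemma~\ref{lem:mirror}, it is $(\varepsilon/2)$-sparse and $(R,4^{-T})$-blockable. The groups have size $s=dM^R$, the bloc has size $10^6Rs$, and $m=k2^{RMd}$. As in the proof of Theorem~\ref{thm:main}, the rule represents at most $(10^6R+1)s$ voters in expectation, while the optimum is at least $ks$.
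\end{proof}

\section{Conclusions and Directions for Future Research}\label{sec:concl}

With sincere voters, multiwinner rules offer a wide range of tradeoffs between welfare and representation. We have shown that under cardinality-strategyproofness, and in the worst case over elections of unrestricted size, AV is optimal up to a constant factor for all concave Thiele objectives at once. \citet{LS20} asked for axioms that distinguish rules with strong guarantees from rules with weak ones. For representation, strategyproofness settles one direction: by itself, it forces a guarantee of order at most $1/k$.

Three questions remain. The first concerns the constant. We have not optimized it, and Theorem~\ref{thm:main} says nothing about small committees. Is $1/k$ the exact optimum for every $k$, also for randomized rules?

The second concerns elections with few candidates. A uniformly random committee is strategyproof and achieves at least a $k/m$ fraction of the optimal CC-score, so our bound needs $m=\Omega(k^2)$. Proposition~\ref{prop:size} uses exponentially many candidates. What is the best guarantee in between?

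The third concerns weaker incentive requirements. Our averaging arguments use that utilities are additive. They do not apply to rules that only prevent a voter from gaining a strict superset of her approved winners, as in the theorem of \citet{Pet18}. It would be interesting to know whether such a rule can have a constant representation guarantee.

\begin{thebibliography}{99}

\bibitem[Aziz et~al.(2019)]{ABM19}
H.~Aziz, A.~Bogomolnaia, and H.~Moulin.
Fair mixing: The case of dichotomous preferences.
In \emph{Proceedings of EC}, 2019.

\bibitem[Aziz et~al.(2026)]{ALV26}
H.~Aziz, P.~Lederer, and J.~Vollen.
Approximate strategyproofness in approval-based budget division.
arXiv:2605.11736, 2026.

\bibitem[Bogomolnaia et~al.(2005)]{BMS05}
A.~Bogomolnaia, H.~Moulin, and R.~Stong.
Collective choice under dichotomous preferences.
\emph{Journal of Economic Theory}, 122(2):165--184, 2005.

\bibitem[Brandl et~al.(2021)]{BBPS21}
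F.~Brandl, F.~Brandt, D.~Peters, and C.~Stricker.
Distribution rules under dichotomous preferences: Two out of three ain't bad.
In \emph{Proceedings of EC}, 2021.

\bibitem[Brill and Peters(2024)]{BP24}
M.~Brill and J.~Peters.
Completing priceable committees: Utilitarian and representation guarantees for proportional multiwinner voting.
In \emph{Proceedings of AAAI}, 2024. arXiv:2312.08187.

\bibitem[Caragiannis et~al.(2010)]{CKM10}
I.~Caragiannis, D.~Kalaitzis, and E.~Markakis.
Approximation algorithms and mechanism design for minimax approval voting.
In \emph{Proceedings of AAAI}, 2010.

\bibitem[Caragiannis et~al.(2024)]{CLMP24}
I.~Caragiannis, R.~LeGrand, E.~Markakis, and E.~Pountourakis.
An impossibility result for strongly group-strategyproof multi-winner approval-based voting.
arXiv:2402.08746, 2024.

\bibitem[Delemazure et~al.(2023)]{DDE23}
T.~Delemazure, T.~Demeulemeester, M.~Eberl, J.~Israel, and P.~Lederer.
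Strategyproofness and proportionality in party-approval multiwinner elections.
In \emph{Proceedings of AAAI}, 2023. arXiv:2211.13567.

\bibitem[Duddy(2014)]{Dud14}
C.~Duddy.
Electing a representative committee by approval ballot: An impossibility result.
\emph{Economics Letters}, 124(1):14--16, 2014.

\bibitem[Elkind et~al.(2022)]{EFI22}
E.~Elkind, P.~Faliszewski, A.~Igarashi, P.~Manurangsi, U.~Schmidt-Kraepelin, and W.~Suksompong.
The price of justified representation.
In \emph{Proceedings of AAAI}, 2022. arXiv:2112.05994.

\bibitem[Filos-Ratsikas and Miltersen(2014)]{FM14}
A.~Filos-Ratsikas and P.~B. Miltersen.
Truthful approximations to range voting.
In \emph{Proceedings of WINE}, 2014. arXiv:1307.1766.

\bibitem[Hoeffding(1963)]{Hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

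\bibitem[Hylland(1992)]{Hyl92}
A.~Hylland.
Proportional representation without party lists.
In \emph{Rationality and Institutions}. Scandinavian University Press, 1992.

\bibitem[Kluiving et~al.(2020)]{KVV20}
B.~Kluiving, A.~de~Vries, P.~Vrijbergen, A.~Boixel, and U.~Endriss.
Analysing irresolute multiwinner voting rules with approval ballots via SAT solving.
In \emph{Proceedings of ECAI}, 2020.

\bibitem[Lackner and Skowron(2018)]{LS18}
M.~Lackner and P.~Skowron.
Approval-based multi-winner rules and strategic voting.
In \emph{Proceedings of IJCAI}, 2018.

\bibitem[Lackner and Skowron(2020)]{LS20}
M.~Lackner and P.~Skowron.
Utilitarian welfare and representation guarantees of approval-based multiwinner rules.
\emph{Artificial Intelligence}, 288:103366, 2020. arXiv:1801.01527.

\bibitem[Peters(2018)]{Pet18}
D.~Peters.
Proportionality and strategyproofness in multiwinner elections.
In \emph{Proceedings of AAMAS}, 2018. Revised version: arXiv:2104.08594.

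\bibitem[Procaccia and Tennenholtz(2013)]{PT13}
A.~D. Procaccia and M.~Tennenholtz.
Approximate mechanism design without money.
\emph{ACM Transactions on Economics and Computation}, 1(4), 2013.

\end{thebibliography}

\appendix

\section{Proof Details from Section~\ref{sec:bloc}}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:sharing}]
Pad each class to exactly $d$ elements with dummy elements $e$, for which we set $Z_e=\emptyset$. For $S\subseteq\calE$, write $Z(S)=\bigcup_{e\in S}Z_e$. Put $u=h|V|$ and $\Lambda=360T$.

Let $t\in\{0,\dots,T\}$, and let $x=(x_1,\dots,x_K)$ be a vector of nonnegative integers. A \emph{$(t,x)$-state} is a triple $(A',B',S)$ such that
\begin{itemize}
\item $A'$ is a profile that agrees with $A$ outside $B$;
\item $S\subseteq\calE$ satisfies $|S\cap\calE_j|=x_j2^t$ for all $j\in[K]$;
\item $B'\subseteq B$ consists of $2^t\Lambda u$ voters and opposes $Z(S)$ in $A'$;
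\item in $A'$, each voter $i\in B\setminus B'$ opposes $Z(S_i)$ for some $S_i\subseteq\calE\setminus S$.
\end{itemize}
Let $D_t(x)$ be the maximum of $p_{A'}(Z(S))$ over all $(t,x)$-states, or $0$ if there is none.

We have $2^T\Lambda u=518400\,du\le|B|$. If the surplus voters in $B$ approve everything, that is, oppose $Z(\emptyset)$, we obtain a $(T,(w,\dots,w))$-state with $S=\calE$. By Lemma~\ref{lem:bloc}, it therefore suffices to show that $D_T(w,\dots,w)\le2^{-w}$.

\medskip\noindent\emph{Step 1: few targets can be blocked separately.} We claim that
\begin{equation}\label{eq:base}
D_0(x)\le\Lambda4^{-T}\qquad\text{if }x_1+\dots+x_K\le\Lambda.
\end{equation}
Consider a $(0,x)$-state $(A',B',S)$ with $|S|\le\Lambda$. Choose disjoint sets $B_e\subseteq B'$ of $u$ voters each, one for every $e\in S$. Obtain $A''$ from $A'$ by letting each $B_e$ oppose $Z_e$ and the rest of $B'$ approve everything.

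Let $e\in S$ not be a dummy. In $A''$, each voter in $B\setminus B_e$ opposes a union of targets of elements other than $e$, so she is passive for $e$ by~(ii). The voters outside $V_e\cup B$ are passive by~(iii). Blockability gives $p_{A''}(Z_e)\le4^{-T}$, and this bound is trivial for dummies. By Lemma~\ref{lem:bloc}, $p_{A'}(Z(S))\le p_{A''}(Z(S))\le\Lambda4^{-T}$.

\medskip\noindent\emph{Step 2: splitting the bloc.} Given $x$, let $J=\{j:x_j\ge1\}$. Let $\xi$ be a random vector with independent entries such that $\xi_j=0$ for $j\notin J$, and
\[
\Pr[\xi_j=1]=\tfrac{119}{240},\qquad\Pr[\xi_j=-1]=\tfrac{121}{240}\qquad\text{for }j\in J.
\]
We claim that, for $t\ge1$,
\begin{equation}\label{eq:rec}
D_t(x)\le2\,\E D_{t-1}(x+\xi)+\tfrac1{30}\,\E D_{t-1}(x-\xi).
\end{equation}

Fix a $(t,x)$-state $(A',B',S)$, and split $B'$ into halves $B^0$ and $B^1$. For $j\in J$, partition $S\cap\calE_j$ into two sets $P_j^0,P_j^1$ of size $(x_j-1)2^{t-1}$ each and a \emph{batch} $Q_j$ of size $2^t$. A labeling $\lambda\in\{0,1,*\}^J$ gives each batch to one half or to both:
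\[
S^i(\lambda)=\bigcup_{j\in J}P_j^i\ \cup\bigcup_{j:\,\lambda_j\in\{i,*\}}Q_j\qquad(i=0,1).
\]
Write $X^i(\lambda)=Z(S^i(\lambda))$. Obtain $A^\lambda$ from $A'$ by letting $B^i$ oppose $X^i(\lambda)$ for $i=0,1$, and write $p^\lambda=p_{A^\lambda}$. Since $Z(S)=X^0(\lambda)\cup X^1(\lambda)$, Lemma~\ref{lem:bloc} gives
\begin{equation}\label{eq:split}
p_{A'}(Z(S))\le p^\lambda(X^0(\lambda))+p^\lambda(X^1(\lambda)).
\end{equation}

Let $\lambda'$ be obtained from $\lambda$ by replacing every $*$ with $1$. Then $S^1(\lambda')=S^1(\lambda)$, so $A^{\lambda'}$ and $A^\lambda$ agree outside $B^0$. Applying Lemma~\ref{lem:bloc} to $B^0$, we get
\begin{equation}\label{eq:drop}
p^\lambda(X^0(\lambda))\le p^{\lambda'}(X^0(\lambda))\le p^{\lambda'}(X^0(\lambda'))+\sum_{j:\,\lambda_j=*}p^{\lambda'}(Z(Q_j)).
\end{equation}

Now draw the labels independently, with probability $119/240$ for each of $0$ and $1$, and probability $2/240$ for $*$. Condition on $\lambda'$, which determines $p^{\lambda'}$. Each $j$ with $\lambda'_j=1$ has $\lambda_j=*$ with conditional probability $2/121$. So the conditional expectation of the sum in~\eqref{eq:drop} is
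\[
\frac2{121}\sum_{j:\,\lambda'_j=1}p^{\lambda'}(Z(Q_j))\le\frac2{121}\,p^{\lambda'}(X^1(\lambda')).
\]
The inequality holds because these sets $Z(Q_j)$ lie in $X^1(\lambda')$ and are pairwise disjoint by~(i).

For $j\in J$, set $\xi_j=1$ if $\lambda'_j=0$, and $\xi_j=-1$ if $\lambda'_j=1$. With $\xi_j=0$ elsewhere, $\xi$ has the distribution stated above. The sets $S^0(\lambda')$ and $S^1(\lambda')$ partition $S$. They contain $(x_j+\xi_j)2^{t-1}$ and $(x_j-\xi_j)2^{t-1}$ elements of $\calE_j$, respectively. Hence $(A^{\lambda'},B^0,S^0(\lambda'))$ is a $(t-1,x+\xi)$-state, and $(A^{\lambda'},B^1,S^1(\lambda'))$ is a $(t-1,x-\xi)$-state. Taking expectations in~\eqref{eq:drop} yields
\[
\E\,p^\lambda(X^0(\lambda))\le\E D_{t-1}(x+\xi)+\tfrac2{121}\,\E D_{t-1}(x-\xi).
\]
Exchanging the roles of $0$ and $1$ gives the same bound for $\E\,p^\lambda(X^1(\lambda))$. Since $4/121<1/30$, inequality~\eqref{eq:rec} follows from~\eqref{eq:split}.

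\medskip\noindent\emph{Step 3: solving the recursion.} Let $\zeta_{j,t}$, for $j\in[K]$ and $t\in[T]$, be independent random signs with mean $-1/120$. For $\sigma\in\{1,-1\}^T$, define a random vector $x^\sigma$ as follows. Its $j$-th entry is the final position of a walk that starts at $w$ and moves by $\sigma_t\zeta_{j,t}$ in step $t$, except that it stays at $0$ once it gets there. Let $b(\sigma)$ be the number of entries of $\sigma$ equal to $-1$. Applying~\eqref{eq:rec} $T$ times gives
\begin{equation}\label{eq:unrolled}
D_T(w,\dots,w)\le\sum_{\sigma\in\{1,-1\}^T}2^{T-b(\sigma)}\,30^{-b(\sigma)}\,\E D_0(x^\sigma).
\end{equation}
Since $D_0\le1$ and $\sum_\sigma2^{T-b(\sigma)}=3^T$, the terms with $b(\sigma)\ge T/3$ contribute at most $3^T30^{-T/3}=(9/10)^{T/3}$.

Now let $b(\sigma)<T/3$, so that $\sum_t\sigma_t>T/3$. Put $\theta=1/360$. The sum $Y_j=w+\sum_t\sigma_t\zeta_{j,t}$ has mean at most $w-\theta T$. By independence and Hoeffding's inequality,
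\[
\E e^{\theta Y_j}\le\exp\bigl(\theta w-\theta^2T+\theta^2T/2\bigr)=e^{-w/360}\le1/K.
\]
The entry $x_j^\sigma$ equals either $0$ or $Y_j$, so $\E e^{\theta x_j^\sigma}\le1+1/K$. The entries are independent, and Markov's inequality gives
\[
\Pr\bigl[x^\sigma_1+\dots+x^\sigma_K>\Lambda\bigr]\le(1+1/K)^Ke^{-\theta\Lambda}\le e^{1-T}.
\]
As $T\ge1440$, we have $\Lambda4^{-T}\le e^{-T}$. Together with~\eqref{eq:base}, this shows that $\E D_0(x^\sigma)\le(e+1)e^{-T}\le4e^{-T}$.

The coefficients in~\eqref{eq:unrolled} sum to $(61/30)^T$, and $61/(30e)<3/4$. Altogether,
\[
D_T(w,\dots,w)\le(9/10)^{T/3}+4\,(3/4)^T\le5\,(9/10)^{480w}\le2^{-w}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:constant}]
Let $\kappa=(2/3)^{40}$, and note that $\kappa<10^{-7}$. We show by induction on $q\in\naturals$ that for every $\eta\in(0,1)$ there is a $\kappa^q$-sparse $(80,\eta)$-blockable gadget. For $q=1$, take $G(40,M,1)$ with $M$ large and apply Lemma~\ref{lem:mirror}. Now assume the claim for $q$, and fix $\eta\in(0,1)$.

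\medskip\noindent\emph{Step 1: parameters.} Choose $M$ with $80e^{-M/18}\le\eta/4$. The candidate set $\Omega_0$ and the target $Z_0$ of $G(40,M,L)$ do not depend on $L$. Let $F=\Omega_0\setminus Z_0$, which is nonempty. Let $\mu$ be the largest number of approvals of a candidate from $F$ in $G(40,M,1)$.

Choose a positive multiple $w$ of $\mu$ with $w\ge360\ln|F|$ and $2^{-w}\le\eta/4$. Put $T=1440w$ and $d=w2^T$. By induction, there is a $\kappa^q$-sparse $(80,4^{-T})$-blockable gadget $G'$. Denote its voter set by $V'$ and its common candidate by $\omega^*$. Since $\kappa^q<1$, the candidate $\omega^*$ lies in the target of $G'$.

Let $L=d|V'|/\mu$, which is a multiple of $|V'|$. Let $G_0=G(40,M,L)$, with voter set $V$. By Lemma~\ref{lem:mirror}, $G_0$ is $\kappa$-sparse and $(40,\eta/4)$-blockable. For $y\in F$, let $V_y$ be the set of voters who approve $y$ in $G_0$. By the same lemma, $|V_y|=r_y|V'|$ for an integer $r_y$ with $1\le r_y\le d$. Sparseness gives
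\begin{equation}\label{eq:cost}
d|V'|=\mu L\le\kappa|V|.
\end{equation}

\medskip\noindent\emph{Step 2: the new gadget.} The gadget $G$ has voter set $V$. It keeps the candidates in $Z_0$, with the same approvals as in $G_0$. These include the all-ones matrix, which everyone approves. Each $y\in F$ is replaced by two disjoint sets of new candidates, $\Omega_y^0$ and $\Omega_y^1$. On each of these sets, the voters in $V_y$ form an instance of the power $(G')^{r_y}$, and the voters in $V\setminus V_y$ approve nothing.

For $i\in\{0,1\}$, let $U^i$ be the union, over all $y\in F$, of the targets of the coordinate copies in $\Omega_y^i$. The target of $G$ is $Z=Z_0\cup U^0\cup U^1$. By (P3), a candidate in $\Omega_y^i\setminus Z$ has at most $\kappa^q|V_y|\le\kappa^{q+1}|V|$ approvals. So $G$ is $\kappa^{q+1}$-sparse.

Let $y^i$ be the tuple $(\omega^*,\dots,\omega^*)$ in $\Omega_y^i$. It lies in $U^i$, because $r_y\ge1$. By (P2), its supporters are exactly $V_y$. Hence each of the two sets
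\[
\Sigma^i=Z_0\cup\{y^i:y\in F\}\qquad(i=0,1)
\]
reproduces the approvals of $G_0$. Moreover, $\Sigma^i$ is contained in $Z_0\cup U^i$ and is disjoint from $U^{1-i}$.

\medskip\noindent\emph{Step 3: blockability.} Consider a copy of $G$ in a profile $A$, and let $p$ be symmetric and strategyproof. Suppose that a set $B\subseteq N\setminus V$ of at least $80|V|$ voters opposes $\widehat Z$, and that all voters outside $V\cup B$ are passive. Hats below refer to this copy.

Choose disjoint subsets $B_*,B^0,B^1$ of $B$ with $|B_*|=40|V|$ and $|B^0|=|B^1|=20|V|$. Obtain $A'$ from $A$ by letting $B_*$ oppose $\widehat Z_0$, each $B^i$ oppose $\widehat Z_0\cup\widehat U^i$, and the rest of $B$ approve everything. For $i\in\{0,1\}$, obtain $A^i$ from $A'$ by letting $B^i$ oppose only $\widehat U^i$. We apply Lemma~\ref{lem:bloc} first to $B$ and then to each $B^i$:
\begin{equation}\label{eq:four}
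p_A(\widehat Z)\le\sum_{i=0}^1p_{A'}(\widehat Z_0\cup\widehat U^i)\le\sum_{i=0}^1\bigl(p_{A^i}(\widehat Z_0)+p_{A^i}(\widehat U^i)\bigr).
\end{equation}
Fix $i$. We show that both terms for this $i$ are at most $\eta/4$.

For the first term, take the image of $\Sigma^{1-i}$ in each sheet of the copy of $G$. These images are the sheets of a copy of $G_0$ in $A^i$, with voter set $V$ and target $\widehat Z_0$. The voters in $B^i$ approve all candidates of these sheets, and the voters in $B^{1-i}$ approve none of them. The remaining voters outside $V\cup B_*$ are passive for the copy of $G$, and hence also for the copy of $G_0$. Since $B_*$ opposes $\widehat Z_0$ and $G_0$ is $(40,\eta/4)$-blockable, we get $p_{A^i}(\widehat Z_0)\le\eta/4$.

For the second term, we apply Lemma~\ref{lem:sharing} to the gadget $G'$, the profile $A^i$, and the bloc $B^i$, with one class $\calE_y$ for each $y\in F$. For $\ell\in[r_y]$, take the sheets of the $\ell$-th coordinate copy in $\Omega_y^i$, and collect their images in all sheets of the copy of $G$. Together they form one copy of $G'$ in $A^i$. Let $\calE_y$ consist of these $r_y\le d$ copies. The union of the targets over all classes is $\widehat U^i$, which $B^i$ opposes.

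Condition~(i) holds because the sets $\Omega_y^i$ are pairwise disjoint, and (ii) follows from (P1). Condition~(iii) follows from (P1) for the voters in $V$. The voters in $B\setminus B^i$ approve all of $\widehat\Omega_y^i$ for every $y$, and the voters outside $V\cup B$ are passive for the copy of $G$, so (iii) holds for them too. Finally, by~\eqref{eq:cost},
\[
10^6\cdot d\cdot80\,|V'|\le8\cdot10^7\kappa|V|\le8|V|\le|B^i|.
\]
Lemma~\ref{lem:sharing} gives $p_{A^i}(\widehat U^i)\le2^{-w}\le\eta/4$.

By~\eqref{eq:four}, $p_A(\widehat Z)\le\eta$. Thus $G$ is $(80,\eta)$-blockable, which completes the induction.
\end{proof}

\end{document}
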